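# Global Optimization of Gaussian Hyperpolicies in Polynomial Time via a Fixed KL Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy search with a Gaussian hyperpolicy admits $\widetilde O(\sqrt T)$ regret against the globally best hyperpolicy, but the known algorithms take time exponential in the number $d$ of policy parameters. In this paper, we show that a Kullback–Leibler (KL) penalty of any fixed weight $\lambda\in(0,1]$ removes this obstacle. We assume bounded returns, a fixed covariance, and a convex set of means with a projection oracle. The task and the policy architecture are arbitrary.

Our algorithm has expected regret $\widetilde O(\sqrt T+\mathrm{poly}(d))$ on the penalized objective and uses $\mathrm{poly}(d,T)$ arithmetic operations, with constants and degrees that depend on $\lambda$. If the mean is unconstrained and noise may be shared between episodes, the regret is $\widetilde O(\sqrt T+d)$ and the time is $\widetilde O(dT+d^3)$. The key fact is that the stationary points of the objective form a set of dimension $O(1/\lambda^2)$, whatever $d$ is. Under the randomized Exponential Time Hypothesis, an exponential dependence on $1/\lambda^2$ is necessary.

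## 1. Introduction

In Reinforcement Learning (RL), an agent improves its behavior from the rewards it collects. Policy Optimization (PO) does this by searching a parametric family of controllers. In its parameter-based form (Sehnke et al., 2008), which includes evolution strategies (Salimans et al., 2017), the parameters of each episode are drawn from a Gaussian *hyperpolicy* whose mean is learned. The resulting objective is non-concave, so gradient methods are normally only guaranteed to reach a stationary point.

Papini et al. (2019) showed that global optimality is statistically affordable. Importance sampling lets each episode inform the agent about every hyperpolicy. Their OPTIMIST algorithm comes with a regret bound of $\widetilde O(\sqrt{vdT})$, where $v$ bounds the exponentiated Rényi divergence. However, it must maximize a non-concave index in $d$ dimensions. Its discretized version needs $T^{d/2}$ grid points for $\sqrt T$ regret, and in polynomial time its regret bound is $T^{1-O(1/d)}$. The authors left efficient optimization as an open problem.

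In this work, we solve that problem when the objective carries a KL penalty of fixed weight $\lambda$, which for Gaussian hyperpolicies is weight decay. The penalty confines the optimum to a region where $v=e^{O(1/\lambda)}$, so it takes the place of their bounded-divergence assumption. It does not make the objective concave. For fixed covariance and bounded returns, we prove the following.

- **Global convergence.** A policy gradient method with annealed noise, shared within batches of episodes, finds an $\varepsilon$-optimal hyperpolicy with probability $(\lambda\varepsilon/32)^{O(1/\lambda^2)}$ in any dimension (Corollary 1).
- **Polynomial time.** For fixed $\lambda$, $\sqrt T$ regret is achievable in polynomial time in the original sampling protocol, and $d$ does not multiply $\sqrt T$ except inside a logarithm (Theorem 2). This also holds for the *unpenalized* objective on a trust region that is binding by a known margin.
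- **Nearly linear time.** For fixed $\lambda$, an unconstrained mean and shared noise, the regret is $\widetilde O(\sqrt T+d)$ and the time is $\widetilde O(dT+d^3)$ (Theorem 3).
- **Lower bounds.** For small $\lambda$, the exponent $1/\lambda^2$ is necessary, unconditionally in the projection-oracle model and conditionally without constraints. The general unpenalized problem is NP-hard. The terms $\sqrt T$ and $d$ are both necessary when $T\ge d$ (Theorems 4–6).

The dependence on $\lambda$ is severe, so these are results about complexity and not a practical method.

Section 2 gives the background and Section 3 the estimators. We formalize the problem in Section 4, describe the algorithms in Section 5 and analyze them in Section 6. Section 7 discusses earlier work, and Section 8 gives the lower bounds. Appendix A treats action-based linear Gaussian policies, and Appendix B contains the proofs.

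## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm (the Frobenius norm on tensors), $\|\cdot\|$ for the operator norm, and $Z$ for a standard Gaussian vector. In formal statements, $O(\cdot)$ hides only absolute constants.

### 2.1. Policy optimization

Running the policy with parameters $\theta\in\mathbb R^d$ for one episode yields a return $y\in[-1,1]$, drawn from a distribution that depends only on $\theta$. Its mean $f(\theta)$ is an arbitrary measurable function.

After an affine change of variables, a Gaussian hyperpolicy with fixed covariance is $p_x=\mathcal N(x,I)$, and the reference hyperpolicy is $p_0$. The expected return is
$$\mu(x)=\mathbb E f(x+Z),$$
and $\mathrm{KL}(p_x\|p_0)=|x|^2/2$. The exponentiated 2-Rényi divergence $d_2(Q\|P)=\mathbb E_P(dQ/dP)^2$ satisfies
$$d_2\big(\mathcal N(x,s^2I)\,\|\,\mathcal N(x',s^2I)\big)=e^{|x-x'|^2/s^2}.\tag{1}$$

### 2.2. Gaussian smoothing

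Let $S_th(x)=\mathbb E h(x+\sqrt tZ)$. For $h$ of polynomial growth, Parseval's identity in the Hermite basis reads
$$\mathbb E\,h(x+\sqrt tZ)^2=\sum_{k\ge0}\frac{t^k}{k!}\,|\nabla^kS_th(x)|^2.\tag{2}$$
Define $\mu_s=S_{1-s^2}f$. This is the expected return after a part $sZ$ of the noise has been fixed, so $\mathbb E\mu_s(x+sZ)=\mu(x)$.

**Lemma 1.** *For all $x\in\mathbb R^d$:*

*(a) $|\nabla^k\mu(x)|\le\sqrt{k!}$ for all $k$, and $\mu$ extends to an entire function. For $z\in\mathbb C^d$ with $|z|\le1/8$, we have $|\mu(x+z)|\le2$ and $\|\nabla^2\mu(x+z)-\nabla^2\mu(x)\|\le3|z|$.*

*(b) For $s\le1/8$, we have $\mathbb E|\nabla\mu_s(x+sZ)-\nabla\mu(x)|^2\le2s^2$.*

By part (b), a random displacement of length about $s\sqrt d$ changes the gradient by only $O(s)$, provided the remaining variance is reduced to compensate.

## 3. Robust Estimation of Values and Gradients

We use the median of means (see Lugosi & Mendelson, 2019). Given $m$ i.i.d. real samples with second moment at most $V$, split into $K\le m$ blocks, its error is at most $\sqrt{8VK/m}$ with probability at least $1-e^{-K/8}$.

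**Lemma 2.** *Fix $x$ and $\bar x$ with $|x-\bar x|\le\Delta$, and take $m\ge K$ independent episodes from $p_{\bar x}$. Apply the median of means to*
$$y\,\frac{p_x(\theta)}{p_{\bar x}(\theta)}\qquad\text{and}\qquad y\,\frac{p_x(\theta)}{p_{\bar x}(\theta)}\,(\theta-x)_i$$
*to estimate $\mu(x)$ and $\partial_i\mu(x)$. With $V=(1+\Delta^2)e^{\Delta^2}$, each estimate has error at most $\sqrt{8VK/m}$ with probability at least $1-e^{-K/8}$.*

Importance sampling cannot reach the distant points $x+sZ$ of Lemma 1(b). For those we can use a polynomial model of $f$.

**Lemma 3.** *Let $R,L\ge1$ and $\zeta\in(0,1)$, and put $k_0=R^2+\log(1/\zeta)$. With $(2d)^{O(k_0)}L$ operations and as many independent episodes from $p_0$, one can compute a polynomial $\hat f$ such that, with probability at least $1-e^{-L}$,*
$$\mathbb E_Z\big|\nabla S_{1-s^2}\hat f(x+sZ)-\nabla\mu_s(x+sZ)\big|^2\le\zeta^2\qquad\text{for all }|x|\le R,\ s\le1/8.$$
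*Evaluating $\nabla S_{1-s^2}\hat f$ at a point costs $(2d)^{O(k_0)}$ operations.*

## 4. Problem Formalization

The *arm set* $\mathcal X\subseteq\mathbb R^d$ is closed, convex and contains $0$. Let $\Pi$ be the Euclidean projection onto it. In episode $t=1,\dots,T$, the learner selects $x_t\in\mathcal X$ and observes $\theta_t\sim p_{x_t}$ and the return $y_t$. We consider two sampling protocols.

- **Independent noise.** Each $\theta_t$ is drawn afresh, as in Papini et al. (2019).
- **Shared noise.** The learner may also commit to an arm $x$, a scale $s<1$ and a batch length. One vector $Z$ is then drawn and revealed, and the episodes of the batch use $\theta=x+sZ+\sqrt{1-s^2}\,U$ with fresh standard Gaussians $U$. Given the history before the batch, each $\theta$ still has law $p_x$.

For an objective $F$ with maximizer $x^*\in\mathcal X$, let
$$Regret(T)=\sum_{t=1}^T\big(F(x^*)-F(x_t)\big).$$
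The learner knows $T$ and $\lambda\in(0,1]$. Put $R=2/\sqrt\lambda$.

**Assumption 1.** *One of the following holds.*

*(i) KL penalty: $F(x)=\mu(x)-\frac\lambda2|x|^2$.*

*(ii) Binding trust region: $F=\mu$, $\mathcal X$ is the ball of radius $r\in[1,R]$ around $0$, and some maximizer satisfies $|\nabla\mu(x^*)|\ge2\lambda r$.*

Case (i) places no condition on the task. Case (ii) is the unpenalized problem on a KL trust region, with a known lower bound on the gradient at the optimum.

We call $x$ *stationary* if $x=\Pi(\nabla\mu(x)/\lambda)$. In case (i) this is the first-order optimality condition.

**Lemma 4.** *Under Assumption 1, $x^*$ is stationary and $|x^*|\le R$. If $|b-\nabla\mu(x^*)|\le\delta\le\lambda$, then $F(\Pi(b/\lambda))\ge F(x^*)-2\delta^2/\lambda^2$.*

Our upper bounds count real arithmetic operations and do not track rounding. Elementary functions, scalar Gaussian draws, episodes and calls to $\Pi$ have unit cost. A symmetric eigendecomposition costs $O(d^3)$.

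## 5. Algorithms

Algorithm 1, Annealed Policy Gradient (APG), is projected gradient ascent on the penalized objective with step size $1/\lambda$. The gradient of the return is taken at a perturbed point, and the perturbation halves at each step. Let
$$r_j=R\,2^{-j},\qquad s_j=\lambda r_j/16\le1/8.$$

> **Algorithm 1: APG**
>
> 1. **Input:** number of steps $J\ge1$. Set $x_0=0$.
> 2. **For** $j=0,\dots,J-1$:
>    - Draw $Z_j$ and set $w_j=x_j+s_jZ_j$.
>    - Obtain an estimate $g_j$ of $\nabla\mu_{s_j}(w_j)$.
>    - Set $x_{j+1}=\Pi(g_j/\lambda)$, and abort if $|x_{j+1}|>2R$.
> 3. **Return** $x_J$.

We require that, given the past, the law of $g_j$ depends only on $(w_j,s_j)$. The estimates are *accurate at $x$* if, for every $j<J$,
$$\mathbb E|g-\nabla\mu_{s_j}(w)|^2\le s_j^2\qquad\text{when } w\sim\mathcal N(x,s_j^2I).\tag{3}$$

With shared noise, we average $yU/\sqrt{1-s_j^2}$ over a batch of $\lceil2d/s_j^2\rceil$ episodes. Each term is unbiased and has second moment at most $2d$, so (3) holds at every $x$. With independent noise, we use Lemma 3 with $\zeta=s_{J-1}$ and share one $\hat f$ among all runs.

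Algorithm 2, CHART, uses APG only to locate $x^*$ coarsely. Near a coarse location $c$, the Hessian of $\mu$ is large in only a few directions. Let $P$ project onto these directions, and let $P^\perp=I-P$. We call $(c,P)$ a *chart*. Given a guess $a$ of $P\nabla\mu(x^*)$, a contraction recovers $x^*$, so only $a$ has to be searched.

With $C$ a large absolute constant, set
$$L=\lceil\log(3dT)\rceil,\quad \rho=\frac{\lambda^2}{5000},\quad \rho_1=\frac\lambda{24},\quad n=\Big\lfloor\frac{2048}{\lambda^2}\Big\rfloor,\quad J=\Big\lceil\log_2\frac R\rho\Big\rceil,\quad M=\big\lceil Le^{257J/\lambda^2}\big\rceil,$$
$$V=\Big(1+\frac{100}\lambda\Big)e^{100/\lambda},\quad K=\Big\lceil\frac{CL}{\lambda^3}\Big\rceil,\quad \gamma_N=\sqrt{\frac{32dVKL}N},\quad \varepsilon_N=\sqrt{\frac{32VK}N}.$$

The subroutine $\mathrm{LIFT}(c,P,a)$ receives $N/4$ stored episodes, split into $L$ equal batches. It starts from $x=c$ and repeats $L$ times the update
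$$x\leftarrow\Pi\big((a+P^\perp\hat g(x))/\lambda\big).\tag{4}$$
In the $i$-th update, $\hat g(x)$ is the gradient estimate of Lemma 2 computed from batch $i$. The lift is discarded as soon as $|x-c|>\rho_1$. Different lifts reuse the same batches.

> **Algorithm 2: CHART** (stop after $T$ episodes)
>
> 1. Run APG $M$ times with $J$ steps. Call its outputs *centers*.
> 2. **For** each center $c$:
>    - Play $c$ for $\lceil C(d+L)/\lambda^2\rceil$ episodes, and let $\hat A$ be the average of $y\,((\theta-c)(\theta-c)^\top-I)$.
>    - Let $P$ project onto the eigenvectors of $\hat A$ with eigenvalues of modulus above $\lambda/16$. Keep $(c,P)$ if $\operatorname{rank}P\le n$.
> 3. Set $\bar x=0$, and let $N$ be the least multiple of $4L$ with $\gamma_N\le\rho$.
> 4. Play $\bar x$ for an *epoch* of $N$ independent episodes, and split them into four quarters.
> 5. For each chart and each $a$ in a $(1/T)$-net of the unit ball of $\operatorname{range}P$, compute the candidate $\mathrm{LIFT}(c,P,a)$ from the first quarter.
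> 6. Estimate $F$ at all candidates from the last quarter by Lemma 2. Let $\bar x$ be the best one, or $0$ if there is none. Double $N$ and go to line 4.

When $\mathcal X=\mathbb R^d$, the net can be replaced by a polynomial fit. Identify $\operatorname{range}P$ with $\mathbb R^{n'}$ through an orthonormal basis, and define
$$\mathcal Q=[-\rho,\rho]^{n'},\qquad \hat x(u)=\mathrm{LIFT}\big(c,P,\lambda(Pc+u)\big),\qquad \eta=\varepsilon_N+\frac{5\gamma_N^2}{\lambda^2}+\frac{15}T.$$
The *nodes* are the points of $\mathcal Q$ whose coordinates have the form $\rho\cos(\pi i/(8nL))$ with $i$ an integer. The variant **CHART 2** replaces line 5 by these steps for each chart.

> (a) Compute $\hat x(u)$ at every node from the first quarter, and estimate $F(\hat x(u))$ from the second.
>
> (b) Find a polynomial $\hat q$ of degree at most $2L$ that is within $2\eta$ of all these estimates.
>
> (c) Find an $\eta$-maximizer $\hat u$ of $\hat q$ on $\mathcal Q$.
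>
> (d) Compute $\hat x(\hat u)$ from the third quarter. It is the only candidate of this chart.

A chart is skipped for the epoch if a lift is discarded, or if (b) or (c) does not succeed within $(nL)^{Cn}$ operations.

## 6. Regret Analysis

### 6.1. Global convergence

We first show that APG can converge to any prescribed stationary point, at a price that does not involve $d$.

**Theorem 1.** *Let $x^\circ$ be stationary with $|x^\circ|\le R$, and let the gradient estimates be accurate at $x^\circ$. With probability at least $e^{-257J/\lambda^2}$, APG does not abort and*
$$|g_{J-1}-\nabla\mu(x^\circ)|\le\lambda r_J,\qquad |x_J-x^\circ|\le r_J.$$

Exact gradients are accurate at every point, and these events are disjoint for points more than $2r_J$ apart. Hence the ball of radius $R$ contains at most $e^{257J/\lambda^2}$ stationary points at mutual distance above $2R\,2^{-J}$. In this sense they form a set of dimension $O(1/\lambda^2)$.

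**Corollary 1.** *Under Assumption 1 and with shared noise, let $\varepsilon\in(0,1]$ and $J=\lceil\log_4(8/(\lambda\varepsilon))\rceil$. One run of APG uses $O(d/(\lambda^2\varepsilon))$ episodes and returns an $\varepsilon$-optimal arm with probability at least $(\lambda\varepsilon/32)^{186/\lambda^2}$.*

### 6.2. Convex arm set

Restarts alone use too many episodes for $\sqrt T$ regret. CHART avoids this because all of its candidates share the same data. Write $C_\lambda$ for a quantity of size $(2/\lambda)^{O(1/\lambda^2)}$, and let
$$D=d\ \text{ with shared noise},\qquad D=(2d)^{O(1/\lambda)}\ \text{ with independent noise}.$$

**Theorem 2.** *Under Assumption 1, CHART guarantees*
$$\mathbb E\,Regret(T)\le e^{O(1/\lambda)}\sqrt{TL}+C_\lambda DL^3\tag{5}$$
*and performs at most $D^3\,(TL/\lambda)^{O(1/\lambda^2)}$ operations.*

On the ball of radius $R$, the divergence bound of Papini et al. (2019) is $v=e^{16/\lambda}$. The leading term of (5) is thus $\mathrm{poly}(v)\sqrt{TL}$, and the exponent $d/2$ of their grid has become $O(1/\lambda^2)$.

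### 6.3. Unconstrained arm set

Without constraints, $\lambda$ also leaves the exponent of $T$.

**Theorem 3.** *Under Assumption 1(i) with $\mathcal X=\mathbb R^d$, CHART 2 satisfies (5) and performs at most*
$$(dT+D^3)\,(L/\lambda)^{O(1/\lambda^2)}$$
*operations.*

Since $L^m\le m!\,e^L$, the last factor is at most $C_\lambda dT$. With shared noise, the time is therefore $C_\lambda$ times a polynomial of absolute degree. For fixed $\lambda$ and $T\ge d^2$, it is within logarithmic factors of the cost of writing down $\theta_1,\dots,\theta_T$.

## 7. Related Works

**Bandits with mediator feedback.** Papini et al. (2019) is the closest work. Metelli et al. (2021) give lower bounds and a randomized algorithm in the same framework. Eldowa et al. (2024) bound the regret through an information capacity, using exponential weights over a finite policy set. These algorithms do not run in time polynomial in $d$ with a regret guarantee for our problem. In KL-regularized bandits (e.g., Ji et al., 2026), the learner may use any distribution over actions, which makes the objective concave. Restricting to Gaussians destroys that concavity.

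**Policy gradients.** Guarantees for general policies concern stationary points (e.g., Cesani et al., 2026). Global guarantees use structure in the task, as for linear-quadratic control (Fazel et al., 2018), or expressivity conditions on the policy (Agarwal et al., 2021). Yi et al. (2026) study the global convergence of sampling methods through the landscape of a progressively smoothed objective. Here the smoothing level belongs to the objective and $f$ is arbitrary.

**Global optimization.** Zhang et al. (2015) use random initialization to learn halfspaces and networks with norm-bounded inputs. Diakonikolas et al. (2023) reduce dimension using gradients of a Gaussian-smoothed black box, and they separate query access from sample access, much as our two protocols differ. Both obtain time polynomial in $d$ but exponential in a power of $1/\varepsilon$, which is too slow for $\sqrt T$ regret. To our knowledge, polynomial dependence on both $d$ and $1/\varepsilon$ was not known for our objective.

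**Techniques.** The Gaussian shift in Theorem 1 is the device in Talagrand's proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Bounding a dimension by repeating a covering step comes from the theory of attractors (Mallet-Paret, 1976). Eldan (2018) relates gradients of low complexity to fixed-point equations. Update (4) is a Lyapunov–Schmidt reduction, and searching only the non-concave directions is how Vavasis (1992) treats quadratic programs. Theorem 4 hides a spike on a ball, as in oracle lower bounds for radii of convex bodies (Brieden et al., 2001).

## 8. Lower Bounds

Any $f$ is realized by a one-step task in which the policy plays the action $\theta$. The first bound shows that the exponents in Corollary 1 and Theorem 2 have the right order.

**Theorem 4.** *Consider Assumption 1(i) with $\lambda\le10^{-3}$, $d=\lfloor1/(400\lambda^2)\rfloor$ and $\varepsilon\le\lambda$. There is an $f$ such that every algorithm that knows $f$, and accesses $\mathcal X$ through at most $Q$ projections, outputs an $\varepsilon$-optimal arm with probability at most $(Q+1)(2\varepsilon/\lambda)^{(d-1)/2}$ for some convex $\mathcal X$.*

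Applied to a randomly chosen played arm, this shows that $\widetilde O(\sqrt T)$ regret on all convex sets requires $T^{\Omega(1/\lambda^2)}$ projections as $T\to\infty$.

The next bound concerns randomized Turing machines. The randomized Exponential Time Hypothesis (ETH) implies that, for some $c>0$, the clique number of a $d$-vertex graph cannot be computed with bounded error in time $2^{cd}$ (Impagliazzo et al., 2001).

**Theorem 5.** *Fix $a\ge1$. Suppose that, in either protocol, an algorithm has expected regret at most $A\,d^aT^{1-1/a}$ and running time at most $A\,(dT)^a$ for all $f$, $d$ and $T$.*

*(a) If this holds under Assumption 1(i) with $\mathcal X=\mathbb R^d$, and $A=e^{o(1/\lambda^2)}$ as $\lambda\to0$, then the randomized ETH is false.*

*(b) If this holds for $F=\mu$ on the unit ball, with $A$ constant, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Part (a) matches $\log C_\lambda$ up to a factor $O(\log(2/\lambda))$. Part (b) shows that a bounded Rényi divergence alone is not enough. The last bound is statistical.

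**Theorem 6.** *Consider Assumption 1(i) with $\mathcal X=\mathbb R^d$ and $\lambda\le10^{-3}$. In either protocol, every algorithm has $\mathbb E\,Regret(T)=\Omega(\sqrt T+\min\{T,\lambda d\})$ on some task.*

## 9. Conclusion

A fixed KL penalty moves the exponential cost of global search over Gaussian hyperpolicies from the number of parameters to $1/\lambda^2$. This gives $\sqrt T$ regret in polynomial time for every task with bounded returns.

We have not determined the best dependence of the regret on $\lambda$, nor shown that the term $(2d)^{O(1/\lambda)}$ is necessary with independent noise. Learned covariances and nonlinear action-based policies also remain open.

## A. Action-Based Linear Gaussian Policies

Consider the policy $a_h\sim\mathcal N(x^\top\phi_h,1)$, where $\phi_h$ is a known feature vector of the state at step $h$. Vector actions are drawn one coordinate at a time. Assume that $\sum_h\phi_h\phi_h^\top\prec I$ along every trajectory. For bounded features and a finite horizon, this holds after rescaling $x$.

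**Proposition 1.** *There is a randomized, history-dependent policy with parameter $\theta$ such that, for every $x$ and every task, drawing $\theta\sim p_x$ gives exactly the trajectory law of the action-based policy $x$.*

*Proof.* We split the Gaussian sequentially, as in data fission (Leiner et al., 2023). Start from $Y_0=\theta$ and $\Lambda_0=I$. With fresh $\xi_h\sim\mathcal N(0,1)$, set
$$a_h=\phi_h^\top\Lambda_h^{-1}Y_h+\sqrt{1-\phi_h^\top\Lambda_h^{-1}\phi_h}\;\xi_h,\qquad Y_{h+1}=Y_h-\phi_ha_h,\qquad \Lambda_{h+1}=\Lambda_h-\phi_h\phi_h^\top.$$
The square root is real because $\Lambda_{h+1}\succ0$.

Suppose that $Y_h\sim\mathcal N(\Lambda_hx,\Lambda_h)$ given the trajectory so far. Then $a_h\sim\mathcal N(x^\top\phi_h,1)$ and $\mathrm{Cov}(Y_h,a_h)=\phi_h$. Hence $Y_{h+1}$ is independent of $a_h$ and has law $\mathcal N(\Lambda_{h+1}x,\Lambda_{h+1})$. The next state and reward depend on $\theta$ only through the trajectory, so the induction continues. ∎

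Our upper bounds therefore apply to these policies, with $\frac\lambda2|x|^2$ read as weight decay. No divergence between trajectory distributions has to be computed.

## B. Proofs

### Proof of Lemma 1

Identity (2) with $h=f$ and $t=1$ gives $\sum_k|\nabla^k\mu(x)|^2/k!\le1$. So the Taylor series of $\mu$ converges on $\mathbb C^d$ and represents $\mu$. For $|z|\le1/8$, we have $|\mu(x+z)|\le\sum_k|z|^k/\sqrt{k!}\le2$ and
$$\|\nabla^2\mu(x+z)-\nabla^2\mu(x)\|\le\sum_{j\ge1}\frac{\sqrt{(j+2)!}}{j!}|z|^j\le\frac{\sqrt6\,|z|}{1-|z|}\le3|z|.$$

For (b), apply (2) to $h=\partial_i\mu_s$ with $t=s^2$, noting that $S_{s^2}\mu_s=\mu$. Summing over $i$ and removing the term $k=0$ gives
$$\mathbb E|\nabla\mu_s(x+sZ)-\nabla\mu(x)|^2=\sum_{k\ge1}(k+1)s^{2k}\,\frac{|\nabla^{k+1}\mu(x)|^2}{(k+1)!}\le2s^2.\qquad∎$$

### Proof of Lemma 2

Both variables are unbiased. Completing the square gives $p_x^2/p_{\bar x}=e^{|x-\bar x|^2}p_{2x-\bar x}$. Their second moments are therefore at most $e^{\Delta^2}$ and $(1+\Delta^2)e^{\Delta^2}$. ∎

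### Proof of Lemma 3

Let $\|\cdot\|_2$ be the norm of $L^2(p_0)$, and let $h$ lie in the span of the Hermite polynomials of degree exactly $k\ge1$. Then $S_1h(x)=\langle H,x^{\otimes k}\rangle/k!$ for a symmetric tensor $H$ with $|H|=\sqrt{k!}\,\|h\|_2$. Apply (2) as in Lemma 1(b), and bound the $\ell_2$ norm of the terms by their $\ell_1$ norm. For $|x|\le R$,
$$\big(\mathbb E|\nabla S_{1-s^2}h(x+sZ)|^2\big)^{1/2}\le\sum_{j=0}^{k-1}\frac{s^j}{\sqrt{j!}}\cdot\frac{|H|\,R^{k-1-j}}{(k-1-j)!}\le\frac{|H|\,(R+s\sqrt k)^{k-1}}{(k-1)!},$$
where we used $\sqrt{j!}\le k^{j/2}$ and the binomial theorem.

Now $(R+s\sqrt k)^{k-1}\le(2R)^k+(\sqrt k/4)^k$. Also $(4R)^k\le e^{8R^2}\sqrt{k!}$ and $k^{k/2}\le e^{k/2}\sqrt{k!}$. So the right side is at most $b_k\|h\|_2$, where
$$b_k=2k\,2^{-k}e^{8R^2},\qquad \textstyle\sum_kb_k=4e^{8R^2}.$$

Choose $k_1=O(k_0)$ with $\sum_{k>k_1}b_k\le\zeta/2$. There are $W\le(d+1)^{k_1}$ orthonormal Hermite polynomials $h_\alpha$ of degree at most $k_1$. The coefficient of $f$ on $h_\alpha$ is the mean of $y\,h_\alpha(\theta)$, whose second moment is at most $1$. Estimate each coefficient to accuracy $\zeta e^{-8R^2}/(8\sqrt W)$ by the median of means with $\lceil8(L+\log W)\rceil$ blocks. This takes $(2d)^{O(k_0)}L$ episodes and succeeds for all $\alpha$ with probability at least $1-e^{-L}$.

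Let $\hat f$ have these coefficients. The degree-$k$ component of $f-\hat f$ has norm at most $\zeta e^{-8R^2}/8$ for $k\le k_1$, and at most $1$ otherwise. For each $w$, the map $h\mapsto\nabla S_{1-s^2}h(w)$ is continuous on $L^2(p_0)$. By Fatou's lemma and the triangle inequality we may sum over the components, which gives the bound $\zeta/2+\zeta/2$.

Evaluation is explicit, because in each variable $S_{1-s^2}\mathrm{He}_m(w)=s^m\mathrm{He}_m(w/s)$. ∎

### Proof of Lemma 4

In case (i), $F(x^*)\ge F(0)$ gives $|x^*|\le R$, and stationarity is the first-order condition. In case (ii), the gradient at $x^*$ is nonzero. Hence $|x^*|=r$ and $\nabla\mu(x^*)=\lambda'x^*$ with $\lambda'\ge2\lambda$, so $x^*$ is stationary.

Let $x=\Pi(b/\lambda)$. Since $\Pi$ is nonexpansive, $|x-x^*|\le\delta/\lambda$. Since $x$ maximizes $\langle b,\cdot\rangle-\frac\lambda2|\cdot|^2$ on $\mathcal X$, we have $\frac\lambda2(|x|^2-|x^*|^2)\le\langle b,x-x^*\rangle$. Using $\|\nabla^2\mu\|\le\sqrt2$,
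$$\mu(x)-\mu(x^*)-\tfrac\lambda2\big(|x|^2-|x^*|^2\big)\ge\langle\nabla\mu(x^*)-b,\,x-x^*\rangle-|x-x^*|^2\ge-2\delta^2/\lambda^2.$$
In case (i), the left side is $F(x)-F(x^*)$. The same is true in case (ii), because $|b|\ge2\lambda r-\lambda\ge\lambda r$ forces $|x|=r=|x^*|$. ∎

### Proof of Theorem 1

Condition on the history before step $j$, and suppose that $|x_j-x^\circ|\le r_j$. This holds for $j=0$. Let $E$ be the event
$$|g_j-\nabla\mu(x^\circ)|\le\lambda r_{j+1}=8s_j.$$
Let $\mathbb P$ be the conditional law of $(w_j,g_j)$. Let $\mathbb Q$ be the law obtained by drawing $w_j\sim\mathcal N(x^\circ,s_j^2I)$ instead, with the same law of $g_j$ given $w_j$.

By Lemma 1(b) and (3),
$$\mathbb E_{\mathbb Q}|g_j-\nabla\mu(x^\circ)|^2\le(\sqrt2+1)^2s_j^2\le8s_j^2,$$
so $\mathbb Q(E)\ge7/8$ by Markov's inequality. By (1), $d_2(\mathbb Q\|\mathbb P)\le e^{r_j^2/s_j^2}=e^{256/\lambda^2}$. The Cauchy–Schwarz inequality then gives
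$$\mathbb P(E)\ge\frac{\mathbb Q(E)^2}{d_2(\mathbb Q\|\mathbb P)}\ge e^{-257/\lambda^2}.$$

On $E$, stationarity yields
$$|x_{j+1}-x^\circ|=\big|\Pi(g_j/\lambda)-\Pi(\nabla\mu(x^\circ)/\lambda)\big|\le r_{j+1}.$$
In particular $|x_{j+1}|\le2R$, so the run does not abort. Multiplying the $J$ conditional probabilities completes the proof. ∎

### Proof of Corollary 1

We have $r_J^2\le\varepsilon/2<r_{J-1}^2$. On the event of Theorem 1 for $x^\circ=x^*$, Lemma 4 with $\delta=\lambda r_J$ shows that $x_J$ is $\varepsilon$-optimal. The probability bound follows from $J\le\log_4(32/(\lambda\varepsilon))$ and $257/\log4<186$. The batch sizes grow geometrically, and the last one is $O(d/(\lambda^2\varepsilon))$. ∎

### Proof of Theorem 2

**Step 1: a good chart.** With independent noise, condition on the event of Lemma 3, which has probability at least $1-e^{-L}$. In both protocols the $M$ runs are then independent and accurate at $x^*$. By Theorem 1, with probability at least $1-e^{-L}$ some center satisfies $|c-x^*|\le\rho$. Fix the first such center.

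Its matrix $\hat A$ is unbiased for $\nabla^2\mu(c)$. For a unit vector $e$, the variable $y(\langle e,\theta-c\rangle^2-1)$ has sub-exponential norm $O(1)$. Bernstein's inequality and a union bound over a $\frac14$-net of the sphere, of size at most $9^d$, give
$$\|\hat A-\nabla^2\mu(c)\|\le\lambda/32$$
with probability at least $1-e^{-L}$.

By Weyl's inequality, $\nabla^2\mu(c)$ then has at least $\operatorname{rank}P$ singular values above $\lambda/32$. Its squared Frobenius norm is at most $2$, so $\operatorname{rank}P\le n$ and the chart is kept. Moreover $\|P^\perp\nabla^2\mu(c)\|\le\lambda/16+\lambda/32$. Lemma 1(a) now gives
$$\|P^\perp\nabla^2\mu(c+z)\|\le\lambda/4\qquad\text{for all }z\in\mathbb C^d\text{ with }|z|\le\rho_1.\tag{6}$$

**Step 2: all estimates are accurate.** Every arm that is played, and every point at which Lemma 2 is applied, has norm at most $2R+1$. Any two of them are within $5R=10/\sqrt\lambda$, which accounts for our value of $V$.

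Each query point is determined by data other than the batch used to answer it, so Lemma 2 applies conditionally. A cubic net has at most $(3nT)^n$ points. The logarithm of the total number of scalar estimates is therefore $O(L/\lambda^3)$.

For $C$ large, a union bound shows that the following holds with probability at least $1-e^{-L}$. In every completed epoch, all gradient estimates have Euclidean error at most $\gamma_N$, and all value estimates have error at most $\varepsilon_N$. In such an epoch $N\le T$, so
$$4^{-L}\le1/T\le\varepsilon_N\le\gamma_N\le\rho.$$

**Step 3: a good candidate.** Work on the events above, and write $\gamma=\gamma_N$. Since $|\nabla\mu|\le1$, the net of the good chart contains a point $a$ with $|a-P\nabla\mu(x^*)|\le\gamma$. Let $x^{(i)}$ be the iterates of its lift, and put
$$e_i=|x^{(i)}-x^*|,\qquad b_i=a+P^\perp\hat g(x^{(i)}).$$
While $|x^{(i)}-c|\le\rho_1$, (6) and stationarity give
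$$\lambda e_{i+1}\le|b_i-\nabla\mu(x^*)|\le2\gamma+\lambda e_i/4.$$
By induction, $e_i\le3\gamma/\lambda+4^{-i}\rho$. Hence $|x^{(i)}-c|\le3\rho/\lambda+2\rho\le\rho_1$, and the lift is never discarded.

At the last step $|b_{L-1}-\nabla\mu(x^*)|\le3\gamma\le\lambda$. By Lemma 4 this candidate is $18\gamma^2/\lambda^2$-optimal. The arm chosen for the next epoch therefore satisfies
$$F(x^*)-F(\bar x)=O\big(\varepsilon_N+\gamma_N^2/\lambda^2\big).\tag{7}$$

**Step 4: regret.** An episode has regret at most $2+\frac\lambda2(2R+1)^2\le15$. The failure events have total probability at most $4e^{-L}$, so they contribute $O(1)$. Lines 1–2 and the first epoch use at most $C_\lambda DL^2$ episodes.

By (7), the epoch that follows one of length $N$ has regret
$$2N\cdot O\big(\varepsilon_N+\gamma_N^2/\lambda^2\big)\le e^{O(1/\lambda)}\big(\sqrt{NL}+dL^2\big).$$
Summing over the $O(L)$ doubling epochs gives (5).

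**Step 5: time.** Lines 1–2 cost $C_\lambda D^3L^{O(1)}$ operations. Computing and evaluating one candidate costs $O(dN+dnL)$, if $P$ is stored through a basis of its range. There are at most $M(3nT)^n$ candidates per epoch. ∎

### Proof of Theorem 3

Steps 1, 2 and 4 above remain valid, with $(8nL+1)^n+1$ lifts per chart in place of the net. We must prove (7) and count operations. Work with the good chart and write $\gamma=\gamma_N$.

**Step 1: the reduced objective is analytic.** Let $z^*=x^*-c$ and $u^*=Pz^*$, so that $u^*\in\mathcal Q$. For complex $u$ in the range of $P$ with $|u|\le\rho_1/2$, define
$$\Phi_u(z)=u+P^\perp\big(\nabla\mu(c+z)/\lambda-c\big).$$
By (6), $\Phi_u$ is $\frac14$-Lipschitz on the complex ball $|z|\le\rho_1$. Stationarity gives $\Phi_{u^*}(z^*)=z^*$, so on that ball
$$|\Phi_u(z)|\le|u|+|P^\perp z^*|+\tfrac14|z-z^*|\le\tfrac34\rho_1+\tfrac54\rho\le\tfrac78\rho_1.\tag{8}$$

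Thus $\Phi_u$ has a unique fixed point $z(u)$ in the ball. It is holomorphic in $u$, being a uniform limit of holomorphic iterates. Define $G(u)=F(c+z(u))$, extending the penalty as $\frac\lambda2\sum_ix_i^2$. Then $G$ is holomorphic, $|G|\le15$, and $G(u^*)=F(x^*)$.

Points of $\mathcal Q$ have norm at most $\rho\sqrt n\le\rho_1/4$. For $u\in\mathcal Q$, Cauchy's estimate for $\zeta\mapsto G(\zeta u)$ on the disc $|\zeta|<2$ bounds the degree-$j$ Taylor term by $15\cdot2^{-j}$. Hence the Taylor polynomial $q$ of degree $2L$ satisfies $|q-G|\le15/T$ on $\mathcal Q$.

**Step 2: lifts evaluate $G$.** For $u\in\mathcal Q$, update (4) applies $\Phi_u$ to $x-c$ with an error of at most $\gamma/\lambda\le\rho_1/8$. By (8) the lift is not discarded, and
$$|\hat x(u)-c-z(u)|\le4^{-L}\rho_1+\frac{4\gamma}{3\lambda}\le\frac{2\gamma}\lambda.$$
This difference lies in the range of $P^\perp$. The fixed-point equation says that $P^\perp\nabla F(c+z(u))=0$. The first-order term therefore vanishes, and $\|\nabla^2F\|\le\sqrt2+1$ gives
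$$|F(\hat x(u))-G(u)|\le5\gamma^2/\lambda^2.\tag{9}$$

**Step 3: the fit is uniformly accurate.** By (9), $q$ is within $\eta$ of all the estimates in step (a). So step (b) is feasible, and $|\hat q-q|\le3\eta$ at the nodes.

Substitute $u_i=\rho\cos t_i$ in a polynomial $h$ of degree at most $2L$. By Bernstein's inequality for trigonometric polynomials, each partial derivative in $t$ is at most $2L\sup_{\mathcal Q}|h|$. Every angle in $[0,\pi]$ is within $\pi/(16nL)$ of a node angle. Hence
$$\sup_{\mathcal Q}|h|\le\max_{\text{nodes}}|h|+\tfrac\pi8\sup_{\mathcal Q}|h|.$$

With $h=\hat q-q$, this yields $|\hat q-G|\le7\eta$ on $\mathcal Q$. Therefore $G(\hat u)\ge G(u^*)-15\eta$, and (9) gives $F(\hat x(\hat u))\ge F(x^*)-16\eta$. This proves (7).

**Step 4: time.** Step (b) is a linear feasibility problem with $(nL)^{O(n)}$ variables and constraints. Use the tensor Chebyshev basis on $\mathcal Q$, whose elements are bounded by $1$. The coefficients of $q$ are at most $30\cdot2^n$ in modulus, and the feasible set contains a ball of radius $\eta/(nL)^{O(n)}$ around them. Since $\eta\ge1/T$, the ellipsoid method (Grötschel et al., 1988) finds $\hat q$ in $(nL)^{O(n)}$ operations.

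For step (c) we use the following theorem of Renegar (1992): whether $m$ polynomial inequalities of degree at most $k\ge2$ in $n$ real variables have a common solution can be decided in $(mk)^{O(n)}$ arithmetic operations.

We have $|\hat q|\le15+7\eta$ on $\mathcal Q$. Bisection with $O(L)$ such decisions finds a level $\ell$ with $\max_{\mathcal Q}\hat q-\eta/2\le\ell\le\max_{\mathcal Q}\hat q$. We then halve $\mathcal Q$ along each coordinate in turn, always keeping a half on which $\hat q\ge\ell$ has a solution. By Markov's inequality for polynomials, $|\partial_i\hat q|\le4L^2(15+7\eta)/\rho$ on $\mathcal Q$. So after $O(n(L+\log n))$ halvings, $\hat q$ varies by at most $\eta/2$ on the remaining box, and any of its points can serve as $\hat u$.

Each chart thus costs $dN(nL)^{O(n)}$ operations per epoch. Summing over the $M$ charts and all epochs, and adding lines 1–2, gives the stated bound. ∎

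### A radial instance for Theorems 4 and 5

Let $\lambda\le10^{-3}$, $\nu=20\lambda$, $d=\lfloor1/\nu^2\rfloor$ and $\tau=\nu/(1+4\nu^2)$. Define
$$f_0(\theta)=\tfrac12\sin\big(\nu|\theta|^2-\tfrac d2\arctan2\nu\big).$$
We have $\mathbb Ee^{i\nu|x+Z|^2}=(1-2i\nu)^{-d/2}\exp\big(i\nu|x|^2/(1-2i\nu)\big)$. So the penalized objective of $f_0$ is $\Psi(|x|^2)$, where
$$\Psi(w)=\tfrac\kappa2e^{-2\nu\tau w}\sin(\tau w)-\tfrac\lambda2w,\qquad \kappa=(1+4\nu^2)^{-d/4}\in[1/e,1].$$
Using $\nu\le0.02$ and $0.998\nu\le\tau\le\nu$, direct evaluation gives
$$\Psi'\ge\lambda\text{ on }[0,4],\qquad \Psi\le0.01\text{ on }[0,1],\qquad \Psi(1/\tau)\ge0.12.\tag{10}$$

### Proof of Theorem 4

Take $f=f_0$ and $\delta=\varepsilon/\lambda$. Let $B$ be the unit ball, let $u$ be a uniformly random unit vector, and let $\mathcal X=\operatorname{conv}(B\cup\{(1+\delta)u\})$. By (10), every point of $B$ is suboptimal by at least $2\varepsilon$.

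Call $w$ *revealing* if $(1+\delta)\langle w,u\rangle>|w|$. If $w\ne0$ is not revealing, then $\langle w/|w|,x\rangle\le1$ for all $x\in\mathcal X$. Consequently $w\notin\mathcal X\setminus B$, and $\Pi(w)$ equals the projection of $w$ onto $B$.

A spherical cap of angle $\varphi\le\pi/2$ has measure at most $\sin^{d-1}\varphi$. Here $\sin^2\varphi=1-(1+\delta)^{-2}\le2\delta$. A fixed $w$ is thus revealing with probability at most $(2\delta)^{(d-1)/2}$.

Fix the algorithm's randomness and run it on $B$. It can succeed on $\mathcal X$ only if one of the $Q$ queries or the output of that run is revealing. A union bound and averaging over $u$ complete the proof. ∎

### Proof of Theorem 5

Take a graph with edge set $\mathcal E$ on $d$ vertices. By padding, assume that $d\ge2500$ is a perfect square. For $x\ne0$, let
$$m(x)=\sum_{ij\in\mathcal E}\frac{x_i^2x_j^2}{|x|^4}.$$
By Motzkin & Straus (1965), the maximum of $m$ is $m^*=\frac12(1-1/k)$, where $k$ is the clique number. Distinct values of this form differ by at least $1/(2d^2)$. So any $x$ with $m(x)\ge m^*-2d^{-3}$ determines $k$.

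Set $\omega=d^{-2}$, $\beta=1/(200d^2)$ and $\varepsilon=\beta\omega^4/(4d^3)$. Define
$$f_1(\theta)=\beta\sum_{ij\in\mathcal E}\big(1-e^{\omega^2/2}\cos\omega\theta_i\big)\big(1-e^{\omega^2/2}\cos\omega\theta_j\big).$$
Then $|f_1|\le0.02$, and
$$S_1f_1(x)=\beta\sum_{ij\in\mathcal E}(1-\cos\omega x_i)(1-\cos\omega x_j)\in[0,0.01].$$
From $\frac{z^2}2(1-\frac{z^2}{12})\le1-\cos z\le\frac{z^2}2$ we get, for $0<|x|^2\le d$,
$$(1-d^{-3})\,m(x)\le\frac{4\,S_1f_1(x)}{\beta\omega^4|x|^4}\le m(x).\tag{11}$$

(a) Take $\lambda=1/(20\sqrt d)$ and $f=f_0+f_1$. By (10), an $\varepsilon$-optimal $x$ has $F(x)\ge0.11$. This forces $|x|>1$ and $|x|^2\le2/\lambda\le d$. Compare $x$ with a maximizer of $m$ of the same norm. The radial terms cancel, so (11) gives
$$m(x)\ge(1-d^{-3})m^*-\frac{4\varepsilon}{\beta\omega^4}\ge m^*-2d^{-3}.$$

Fix any $\delta>0$ and run the algorithm for $T=2^{\lceil\delta d\rceil}$ episodes, with returns $\pm1$ of mean $f(\theta)$. The task can be simulated with polynomial overhead and negligible error. For large $d$, the expected regret is at most $\varepsilon T/4$. With probability at least $3/4$, some played arm is then $\varepsilon$-optimal, and the largest value of $m$ over the nonzero played arms determines $k$. The total time is $2^{O(a\delta d)+o(d)}$. Since $\delta$ is arbitrary, this contradicts the randomized ETH.

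(b) Take $f=f_1$ on the unit ball, for a graph with at least one edge. An $\varepsilon$-optimal $x$ is nonzero. Comparing it with a unit maximizer of $m$, (11) gives $m(x)\ge|x|^4m(x)\ge m^*-2d^{-3}$. The same reduction with $T=\mathrm{poly}(d)$ computes $k$ in randomized polynomial time. ∎

### Proof of Theorem 6

In both constructions the returns are $\pm1$ with mean $f(\theta)$. Let $\psi(z)=\mathbb E\operatorname{sign}(z+Z_1)$. This function is odd and increasing, with $|\psi(z)|\le|z|$ and $\psi(1)>0.682$.

**The term $\sqrt T$.** Let $\epsilon=1/(8\sqrt T)$ and $f_\pm(\theta)=-\frac12\cos\theta_1\pm\epsilon\operatorname{sign}\theta_1$. The objectives are $F_0(x)\pm\epsilon\psi(x_1)$, where $x_1$ is the first coordinate and
$$F_0(x)=-\tfrac12e^{-1/2}\cos x_1-\tfrac\lambda2|x|^2.$$
The function $F_0$ is even, positive at $(\pi,0,\dots,0)$, and negative when $|x_1|\le1$. It therefore has a maximizer with $x_1\ge1$ and another with $x_1\le-1$. Under $f_\pm$, any arm with $\pm x_1\le0$ has regret at least $0.68\epsilon$.

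Each return adds at most $7\epsilon^2$ to the KL divergence between the two laws of the history. By Pinsker's inequality, their total variation distance is at most $1/4$. In each episode, the two probabilities of playing on the wrong side thus sum to at least $3/4$. This gives regret $\Omega(\sqrt T)$ for one of the signs.

**The term $\lambda d$.** Let $f(\theta)=\operatorname{sign}\langle u,\theta\rangle$ for a uniformly random unit vector $u$. Then $F(u)\ge0.68$ and $F(0)=0$, and for $x\ne0$,
$$F(x)\le|\langle u,x\rangle|-\tfrac\lambda2|x|^2\le\frac{\langle u,x/|x|\rangle^2}{2\lambda}.$$

Fix all the Gaussian noise and the learner's randomness. The arm of episode $t$ is then one of at most $2^{t-1}$ vectors, in a list that does not depend on $u$. For a fixed unit vector $e$, Jensen's inequality gives $\mathbb Ee^{d\langle u,e\rangle^2/4}\le\mathbb Ee^{Z_1^2/4}=\sqrt2$. The expected maximum of $\langle u,e\rangle^2$ over the directions in the list is therefore at most $\frac4d\log(2^{t-1}\sqrt2)\le3t/d$.

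Hence $\mathbb EF(x_t)\le1/2$ for $t\le\lambda d/3$, and the expected regret is at least $0.18\min\{T,\lfloor\lambda d/3\rfloor\}$. Taking the worse of the two constructions proves the theorem. ∎
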